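# A Short Proof of the $L^2$ Asymptotic Gain Estimate for Wave Systems With Kelvin-Voigt Damping

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the theorem of Karafyllis, Kontorinaki and Krstic on the $L^2$ asymptotic gain of a damped string that is fixed at one end and displaced at the other. The theorem applies to classical solutions with a bounded boundary disturbance, for every positive Kelvin-Voigt coefficient and every non-negative viscous coefficient. We obtain it with the original explicit constant. The gain of each Fourier mode is bounded by the total variation of its step response, and a single Wronskian identity gives the size of all overshoots of that response. The transient is removed by dominated convergence. The proof needs no decay rate uniform over the modes and no integration of explicit convolution kernels.

**Keywords:** wave equation, Kelvin-Voigt damping, boundary disturbances, asymptotic gain.

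## 1. Introduction

The asymptotic gain of a system measures how large its response can remain under a bounded input once the initial condition has been forgotten. The notion is central to the characterizations of Input-to-State Stability (ISS) and of its output versions (see [1,10]). Its relation to Input-to-Output Stability gains of linear systems is examined in [4].

For Partial Differential Equations (PDEs) with boundary disturbances, ISS estimates have been derived from eigenfunction expansions [6], Riesz bases [8,9] and the theory of analytic semigroups [3]. Strings with Kelvin-Voigt damping are treated in [7], in the sup norm and under a restriction on the damping coefficients, and in [8], with a force applied at a free end.

The present note concerns the system

$$u_{tt}=u_{xx}+\sigma u_{txx}-\mu u_t,\quad\text{for }(t,x)\in(0,+\infty)\times(0,1),\tag{1}$$

$$u(t,0)=d(t),\qquad u(t,1)=0,\quad\text{for }t\ge0,\tag{2}$$

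where $\sigma>0$ and $\mu\ge0$ are the damping coefficients and $d$ is the disturbance. Karafyllis, Kontorinaki and Krstic proved in [5, Theorem 3.1] that, for all such coefficients, the $L^2$ norm of the displacement has a finite asymptotic gain, and they bounded this gain explicitly.

To our knowledge, theirs is the only available proof of that bound. It solves the equations of the Fourier modes separately in the overdamped, critically damped and underdamped regimes. It then estimates the characteristic roots and treats low and high modes apart, in order to obtain a decay rate common to all modes. Finally, it estimates the absolute integrals of three convolution kernels.

Our purpose is to prove the same theorem by a simpler route. We keep the sine expansion of [5] and replace the subsequent steps by two observations:

- If each mode is compared with a forced response that *starts from equilibrium*, the energies of the remainders are non-increasing and summable. Dominated convergence then disposes of the transient, for all damping regimes at once.
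- At every critical point $\tau$, the error $\varphi$ of the step response of a mode satisfies $\varphi^2(\tau)=(1-\mu\sigma)e^{-2k\tau}$, where $2k$ is the damping coefficient of the mode. This identity explains the threshold $\mu\sigma=1$. It also reduces the four formulas for the constants in [5] to locating the zeros of a sine, a linear function or a hyperbolic sine.

The tools are classical. Bounding the peak gain by the total variation of the step response is standard in linear control (see [2]), and the Wronskian formula is Abel's. The forced response is a scalar version of the usual lifting formula for boundary inputs (see [8]), and stationary solutions serve as reference profiles in [9]. The proof uses no result from the cited works.

Section 2 contains the statements, Section 3 contains their proofs, and Section 4 closes with some comments.

**Notation.** We write $\Re_+:=[0,+\infty)$, and $\|\cdot\|_2$ is the norm of $L^2(0,1)$. The function $x\mapsto u(t,x)$ is denoted by $u[t]$. Subscripts $t,x$ indicate partial derivatives, and a dot indicates a time derivative. We set $\ell(x):=1-x$.

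## 2. Asymptotic Gain in the $L^2$ Norm

*2.1. Background*

As in [5], a *solution* is a function $u\in C^2(\Re_+\times[0,1])$, with $u_t[t]\in C^2([0,1])$ for all $t\ge0$, that satisfies (1), (2). In particular, $d\in C^2(\Re_+)$. The *asymptotic gain* $\gamma_2$ is the infimum of all $\gamma\ge0$ such that

$$\limsup_{t\to+\infty}\|u[t]\|_2\le\gamma\sup_{t\ge0}|d(t)|\tag{3}$$

for every solution with bounded $d$.

For $n=1,2,\dots$ we put

$$\nu:=n\pi,\qquad k:=\frac{\mu+\sigma\nu^2}{2},$$

and we omit the index $n$ from these and related quantities. The definition of $k$ gives

$$(\sigma k-1)^2-\sigma^2(k^2-\nu^2)=1-\mu\sigma.\tag{4}$$

*2.2. The Gain Estimate*

If $\mu\sigma\ge1$, let $A_n:=1$. If $\mu\sigma<1$, let $\rho:=\sqrt{1-\mu\sigma}$ and $A_n:=1+2\rho S_n$, where

$$S_n:=\begin{cases}
\dfrac{\exp\left(\frac{k}{\omega}\arccos\frac{1-\sigma k}{\rho}\right)}{\exp(k\pi/\omega)-1} & \text{(a) if } k<\nu,\text{ with }\omega:=\sqrt{\nu^2-k^2},\\[3mm]
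0 & \text{(b) if } k\ge\nu,\ \sigma\nu<1,\\[2mm]
\exp(-1-1/\rho) & \text{(c) if } k=\nu,\ \sigma\nu\ge1,\\[2mm]
\left(\dfrac{\rho}{\sigma k+\sigma r-1}\right)^{k/r} & \text{(d) if } k>\nu,\ \sigma\nu\ge1,\text{ with } r:=\sqrt{k^2-\nu^2}.
\end{cases}\tag{5}$$

Define

$$G(\mu,\sigma):=\frac1\pi\left(2\sum_{n=1}^\infty n^{-2}A_n^2\right)^{1/2},\tag{6}$$

so that $G(\mu,\sigma)=1/\sqrt3$ when $\mu\sigma\ge1$.

**Theorem 2.1:** *Let $\sigma>0$ and $\mu\ge0$. Then $G(\mu,\sigma)<+\infty$, and every solution of (1), (2) satisfies*

$$\|u[t]\|_2\le R(t)+G(\mu,\sigma)\max_{0\le s\le t}|d(s)|,\quad\text{for all }t\ge0,\tag{7}$$

*where $R$ is a function, determined by $u[0]$ and $u_t[0]$, that tends to $0$ as $t\to+\infty$. In particular, (3) holds with $\gamma=G(\mu,\sigma)$ for every solution with bounded $d$.*

**Remark 2.2:** The last assertion is Theorem 3.1 of [5], with the same constant. Cases (a), (b), (c), (d) are formulas (30), (28), (29), (27) of [5], respectively. Case (c) is equivalent to $n\pi\sigma=1+\rho$. For (d), the parameter $\beta_n$ of [5] equals $k/r$, and $2\sigma k(1+\beta_n)-2\beta_n=2\beta_n(\sigma k+\sigma r-1)$.

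The exact value of the gain in [5, Corollary 3.3] follows as well, with no frequency analysis.

**Corollary 2.3:** *If $\sigma>0$ and $\mu\sigma\ge1$, then $\gamma_2=1/\sqrt3$.*

*2.3. The Step Response of a Mode*

Consider the oscillator

$$\ddot z+2k\dot z+\nu^2z=0.\tag{8}$$

Since $k,\nu>0$, all its solutions tend to $0$ as $t\to+\infty$. Let $\varphi$ be the solution with

$$\varphi(0)=1,\qquad\dot\varphi(0)=-\sigma\nu^2.\tag{9}$$

The function $1-\varphi$ is the normalized response of the $n$-th mode to a unit step of $d$. The following lemma identifies $A_n$ as its total variation.

**Lemma 2.4:** *Let $\sigma>0$ and $\mu\ge0$. Then $\int_0^\infty|\dot\varphi(t)|\,\mathrm dt=A_n$ for every $n\ge1$, and the sequence $\{A_n\}$ is bounded.*

## 3. Proofs of Main Results

**Proof of Lemma 2.4:** By (8), the Wronskian

$$W:=\dot\varphi^2-\varphi\ddot\varphi=\dot\varphi^2+2k\varphi\dot\varphi+\nu^2\varphi^2$$

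satisfies $\dot W=-2kW$. By (9), $W(0)=\nu^2(1-\mu\sigma)$. Hence, on the set $Z:=\{\tau>0:\dot\varphi(\tau)=0\}$ we have

$$\varphi^2(\tau)=(1-\mu\sigma)e^{-2k\tau}.\tag{10}$$

Moreover, $\varphi(\tau)\ne0$ on $Z$, by uniqueness for (8). If $\mu\sigma\ge1$, it follows that $Z$ is empty. Then $\varphi$ decreases from $1$ to $0$, and its total variation is $1$.

Let $\mu\sigma<1$. Since $\ddot\varphi=-\nu^2\varphi\neq0$ on $Z$, every point of $Z$ is isolated and is either a positive maximum or a negative minimum. As $\varphi$ starts at $1$, initially decreases and tends to $0$, its extreme values alternate in sign, beginning with a negative one. Each of them therefore counts twice in the total variation, and (10) gives

$$\int_0^\infty|\dot\varphi(t)|\,\mathrm dt=1+2\sum_{\tau\in Z}|\varphi(\tau)|=1+2\rho\sum_{\tau\in Z}e^{-k\tau}.\tag{11}$$

It remains to locate $Z$. This is the set of positive zeros of $q:=-\nu^{-2}e^{kt}\dot\varphi$, which solves

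$$\ddot q=(k^2-\nu^2)q,\qquad q(0)=\sigma,\qquad\dot q(0)=1-\sigma k.$$

We use (4) in cases (a), (c), (d), noting that $\sigma k\ge1$ in the last two.

(a) Choose $\theta\in(0,\pi)$ with $\rho\cos\theta=1-\sigma k$ and $\rho\sin\theta=\sigma\omega$. Then $q=\rho\omega^{-1}\sin(\omega t+\theta)$, so $Z=\{(j\pi-\theta)/\omega:j=1,2,\dots\}$.

(b) Here $2\sigma k=\mu\sigma+\sigma^2\nu^2<2$. Thus $q(0)>0$, $\dot q(0)>0$ and $k^2-\nu^2\ge0$, so $q$ stays positive and $Z$ is empty.

(c) Here $\sigma k=1+\rho$ and $q=\sigma-\rho t$, so $Z=\{\sigma/\rho\}$.

(d) Choose $\theta>0$ with $\rho\cosh\theta=\sigma k-1$ and $\rho\sinh\theta=\sigma r$. Then $q=\rho r^{-1}\sinh(\theta-rt)$, so $Z=\{\theta/r\}$, where $e^{-\theta}=\rho/(\sigma k+\sigma r-1)$.

In each case $\sum_{\tau\in Z}e^{-k\tau}$ is the number $S_n$ in (5); in case (a) the sum is a geometric series. Finally, case (a) occurs for only finitely many $n$. In the other cases $Z$ has at most one point, so $A_n\le3$ by (11). ◁

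**Proof of Theorem 2.1:** Lemma 2.4 shows that $G(\mu,\sigma)$ is finite. Given a solution $u$, set

$$y_n(t):=\nu\int_0^1u(t,x)\sin(\nu x)\,\mathrm dx.$$

By Parseval's identity, $\|u[t]\|_2^2=\sum_n2\nu^{-2}y_n^2(t)$. Multiplying (1) by $\nu\sin(\nu x)$, integrating by parts twice and using (2), we get

$$\ddot y_n+2k\dot y_n+\nu^2y_n=\nu^2(d+\sigma\dot d).\tag{12}$$

Define

$$g_n(t):=d(t)-\int_0^t\varphi(t-s)\dot d(s)\,\mathrm ds=\varphi(t)d(0)-\int_0^t\dot\varphi(t-s)d(s)\,\mathrm ds,\tag{13}$$

where the two expressions agree by integration by parts. The first expression and (9) give

$$\dot g_n(t)=-\int_0^t\dot\varphi(t-s)\dot d(s)\,\mathrm ds,\qquad\ddot g_n(t)=\sigma\nu^2\dot d(t)-\int_0^t\ddot\varphi(t-s)\dot d(s)\,\mathrm ds.$$

Hence $g_n$ solves (12), with $g_n(0)=d(0)$ and $\dot g_n(0)=0$. The second expression, the inequality $|\varphi(t)|\le\int_t^\infty|\dot\varphi(s)|\,\mathrm ds$ and Lemma 2.4 give

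$$|g_n(t)|\le A_n\max_{0\le s\le t}|d(s)|.\tag{14}$$

The remainder $z_n:=y_n-g_n$ solves (8). It therefore tends to $0$, and its energy $z_n^2+\nu^{-2}\dot z_n^2$ has derivative $-4k\nu^{-2}\dot z_n^2\le0$. Thus

$$\sup_{t\ge0}z_n^2(t)\le\big(y_n(0)-d(0)\big)^2+\pi^{-2}\dot y_n^2(0).$$

Since $\nu\int_0^1\ell(x)\sin(\nu x)\,\mathrm dx=1$, Parseval's identity yields

$$\sum_{n=1}^\infty2\nu^{-2}\sup_{t\ge0}z_n^2(t)\le\|u[0]-d(0)\ell\|_2^2+\pi^{-2}\|u_t[0]\|_2^2<+\infty.\tag{15}$$

By dominated convergence, $R(t):=\left(\sum_n2\nu^{-2}z_n^2(t)\right)^{1/2}$ tends to $0$. This function depends only on $u[0]$ and $u_t[0]$, because $d(0)=u(0,0)$. Estimate (7) now follows from $y_n=z_n+g_n$, (14) and the triangle inequality in $\ell^2$. ◁

**Proof of Corollary 2.3:** Theorem 2.1 gives $\gamma_2\le1/\sqrt3$. The stationary solution $u(t,x)=1-x$, with $d\equiv1$, has $\|u[t]\|_2=1/\sqrt3$. ◁

## 4. Concluding Remarks

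The $L^2$ gain estimate of [5] rests on two elementary facts about a damped oscillator: its energy does not increase, and its Wronskian is an exponential. The first controls the transient, and the second gives the constants $A_n$ through the single formula (11). The three damping regimes enter only when the critical points of the step response are located.

The argument also gives estimate (7) at every finite time, with $R^2(t)$ bounded by the right-hand side of (15). It does not determine the exact gain when $\mu\sigma<1$. The sup-norm estimates and the frequency-domain lower bounds of [5] are separate results, which we have not considered here.
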